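# How many cuts does the European day-ahead decomposition need? Lower bounds for random markets with only block orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition procedures for European day-ahead electricity auctions maximize welfare and cut off the block selections that no price supports. We determine how many cuts they need in a random market with one area, one period and $n$ block orders. Each block buys or sells with equal probability, has a uniform limit price, and has a size uniform in $\{R+1,\dots,2R\}$, where $R\to\infty$ and $\ln R=o(\sqrt n)$. With probability tending to one, the locally strengthened cuts of Madani and Van Vyve must be applied at least $R^{\sqrt2-1-o(1)}$ times, whatever the search strategy. Plain no-good cuts attain this exponent, so the strengthening does not improve it. Even the best choice of big-M Benders cuts from the primal-dual formulation needs at least $R^{3/8}$ cuts. In contrast, $O(\ln^2R)$ inequalities comparing limit prices suffice. We also show that European pricing rules asymptotically double the integrality gap in this model.

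**Keywords:** day-ahead auctions, block orders, Benders decomposition, lower bounds, probabilistic analysis.

**JEL classifications:** C61, D44

## 1 Introduction

### Block orders and decomposition procedures

A block order is executed entirely or not at all. European power exchanges require a uniform price at which no executed block loses money, and a welfare-maximizing selection of blocks need not admit one. Decomposition procedures therefore run a branch-and-bound on the welfare problem and add a cut whenever a candidate selection has no price.

Martin, Müller and Pokutta [12] use no-good cuts, which remove one selection each. Madani and Van Vyve [10] derive Benders cuts from a primal-dual formulation, and strengthen them into local cuts that remove all supersets of the candidate. Later work extends these cuts to minimum profit conditions [11] and develops further inequalities [2]. We know of no lower bound on the number of cuts these procedures need.

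The question is raised by an experiment in [10, Section 6.3]. On instances with one area, one period and almost only block orders, the decomposition often ran out of time after tens of thousands of cuts. The authors suggest that it enumerates a large number of selections without prices, and they expect its disadvantage to grow with the number of blocks.

The closest theory concerns random integer programs without price conditions. Lueker [9] bounds the integrality gap of random knapsack problems by changing variables of small reduced cost. Dey, Dubey and Molinaro [4] and Borst et al. [1] bound branch-and-bound trees from above by counting such changes. Chvátal [3] proves lower bounds for random knapsack problems with large coefficients. Our bounds count only the cuts caused by price conditions, and hold even if the welfare problem is solved for free.

### Contribution and structure of this article

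We study a random version of that experiment, without its two small continuous orders. Block sizes lie between $R$ and $2R$ volume ticks. Under the assumptions of Section 2.3, the following bounds hold with high probability.

| Cuts used | Number needed |
|---|---|
| No-good cuts [12] | $R^{\sqrt2-1+o(1)}$ |
| Locally strengthened cuts [10] | $R^{\sqrt2-1+o(1)}$ |
| These and any big-M Benders cuts | at least $R^{3/8}$ |
| Inequalities comparing limit prices | $O(\ln^2R)$ |

In this model, the explanation proposed in [10] is thus correct, although the count is governed by $R$ rather than by the number of blocks. No rule for selecting these Benders cuts can bring the exponent, about $0.414$, below $0.375$.

The exponent has a simple origin. In a suitable unit, there are about $R^{\sqrt a}$ ways to lose welfare $a$ by rejecting in-the-money blocks. If out-of-the-money blocks may also be accepted, there are about $R^{\sqrt{2a}}$. Roughly one selection in $R$ balances the market. The European optimum therefore loses $a=1$, and about $R^{\sqrt2-1}$ balanced selections are better. The lower bounds come from showing that many of these selections cannot share cuts.

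Section 2 fixes the setting, and Section 3 describes selections near the continuous optimum. Section 4 computes the welfare loss. Section 5 bounds the number of cuts. Three probabilistic lemmas are proved in the appendix.

## 2 Markets with Only Block Orders

### 2.1 Description and notations

Block $j$ has a limit price $P_j\in[0,1]$ and a quantity $Q_j$, positive for a buyer and negative for a seller. Its size is $q_j=|Q_j|$. Blocks are numbered so that $P_1<\dots<P_n$. Put

$$\mathcal P=\Big\{u\in[0,1]^n:\sum_jQ_ju_j=0\Big\},\qquad W(u)=\sum_jQ_jP_ju_j .$$

A *selection* is a vector $y\in\{0,1\}^n$, identified with its set of accepted blocks. It is *balanced* if $y\in\mathcal P$. It is *supported* if some price $p$ satisfies $Q_j(P_j-p)\ge0$ for all $j\in y$.

Let $I_k$ consist of the buy blocks $j>k$ and the sell blocks $j\le k$, and let $O_k$ be its complement. A selection is supported if and only if it is contained in some $I_k$.

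Let $W_{LP}\ge W_{IP}\ge W_E$ be the maxima of $W$ over $\mathcal P$, over balanced selections, and over supported balanced selections. The market operator seeks $W_E$. A balanced selection with $W(y)>W_E$ is called *superoptimal*.

### 2.2 The decomposition procedure

A *run* is a completed branch-and-bound over balanced selections, with any node order and any branching rule that partitions the selections of a node. It may also use, at no charge, any device that discards no superoptimal selection, such as cutting planes for the welfare problem.

A *candidate* $y^*$ is a balanced selection that is optimal for the current relaxation of a node. If it is not supported, it is *rejected* and cut off. The available cuts are

$$\sum_{j\in y^*}(1-y_j)+\sum_{j\notin y^*}y_j\ge1, \tag{1}$$

$$\sum_{j\in y^*}(1-y_j)\ge1\quad\text{in the subtree of the node}, \tag{2}$$

$$W(y)\ge W(u)-\sum_jM_ju_j(1-y_j),\qquad u\in\mathcal P. \tag{3}$$

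These are the no-good cut, the cut of [10, Theorem 5], and the Benders cut [10, (77)]. We assume only that $M_j\ge\max_{p\in[0,1]}Q_j(P_j-p)$, the least value that deactivates the dual constraint of block $j$ over the price range. *The Benders cut of $y^*$* is (3) with $u$ maximizing $W$ over $\{u\in\mathcal P:u\le y^*\}$.

**Lemma 1.** *In every run, each superoptimal $y$ either violates an added cut (3), or is removed by the cut (1) or (2) of a rejected candidate $y^*\subseteq y$ with $W(y^*)\ge W(y)$.*

*Proof.* Follow $y$ down the tree. Its node cannot be closed while $y$ is feasible, so consider the first cut that removes it. If this is (1), then $y^*=y$. If it is (2), then $y^*\subseteq y$, and $y$ was feasible in the relaxation that $y^*$ maximized. ∎

### 2.3 The random model

Draw $n$ independent prices uniformly in $[0,1]$ and sort them. Independently, give each block a fair random sign and a size uniform in $\{R+1,\dots,2R\}$. **Throughout, $n\to\infty$, $R\to\infty$, and $\lambda:=\ln R=o(\sqrt n)$.** We write *whp* for "with probability tending to one". Welfare losses are measured in the unit

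$$\Lambda=\frac{3}{\pi^2\ln2}\cdot\frac{R\lambda^2}{n}=o(R),\qquad g(u)=\frac{W_{LP}-W(u)}{\Lambda}.$$

## 3 Selections Near the Continuous Optimum

### 3.1 Flip sets

Let $Z_k=\sum_{j\in I_k}Q_j$, so that $Z_k=Z_{k-1}-q_k$. Let $\kappa$ be the first index with $Z_\kappa<0$, which exists whp. For the moment take $k=\kappa$ and $b=-Z_\kappa\in[1,q_\kappa]$, and write $I=I_k$, $O=O_k$.

The *flip set* of a selection $y$ is $S=y\,\triangle\, I$. We always write $A=S\cap I$ and $B=S\cap O$. Put $v_j=q_j$ on the *left* ($j\le k$) and $v_j=-q_j$ on the *right* ($j>k$). Then $y$ is balanced exactly when

$$v(S):=\sum_{j\in S}v_j=b .$$

In that case we also call $S$ balanced. For $u\in\mathcal P$ we have $W(u)=\sum_jQ_j(P_j-P_k)u_j$, and hence

$$W_{LP}-W(u)=\sum_jq_j\,|P_j-P_k|\,|u_j-\mathbf 1_I(j)|. \tag{4}$$

Indeed, the right side is nonnegative, and it vanishes at the point of $\mathcal P$ obtained by flipping a fraction $b/q_k$ of block $k$.

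To separate losses from the balance equation, cut $\{R+1,\dots,2R\}$ into intervals having between $h$ and $2h$ elements, where $h=\lfloor R/\lambda\rfloor$. Let $\hat q_j$ be the least element of the interval containing $q_j$. The prices, the signs and the $\hat q_j$ form the *coarse data*. For any index $k'$, define

$$x_j^{k'}=\frac{\lambda\,\hat q_j\,|P_j-P_{k'}|}{\Lambda},\qquad \ell^{k'}(S)=\frac1\lambda\sum_{j\in S}x_j^{k'} .$$

The superscript is omitted when $k'=k$. By (4), a balanced selection with flip set $S$ satisfies

$$\ell(S)\le g(y)\le(1+2/\lambda)\,\ell(S). \tag{5}$$

The *window* of $k$ is $\{j:|j-k|\le\lambda^2\}$.

**Lemma 2.** *Let $E(k,b)$ be an event determined by the prices and by the quantities in the window of $k$. Suppose $\Pr E(k,b)\to0$ uniformly for $|k-n/2|\le n^{2/3}$ and $1\le b\le2R$. Then $\Pr E(\kappa,-Z_\kappa)\to0$.*

From now on, probabilities are computed for fixed $k$ and $b$ in these ranges, and sums and counts of sets are restricted to the window. Every resulting statement about flip sets transfers to $(\kappa,-Z_\kappa)$ by Lemma 2. Only then do we combine it with (4) or (5).

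### 3.2 Counting flip sets

**Lemma 3.** *Fix $\delta>0$ and a continuous, exponentially decaying function $\varphi$ on $[0,\infty)$. Whp the following hold.*

*(a) All prices in the window lie in $[1/3,2/3]$, and $x_j=O(1+|j-k|/\lambda)$. Every block outside the window has $x_j>2\lambda$, whatever its size. Every set with $\ell(S)\le2$ has $O(\lambda)$ elements. On each side of $k$, the blocks of $I$ within distance $5\lambda$ of $k$ form a set with $\ell>2$.*

*(b) Uniformly for $k',k''$ within $6\lambda$ of $k$, and $H\in\{I_{k''},O_{k''}\}$,*

$$\frac1\lambda\sum_{j\in H,\ j\le k'}\varphi(x_j^{k'})=\frac{3}{2\pi^2}\int_0^\infty\varphi+o(1),$$

*and likewise for the sum over $j>k'$.*

*(c) For $H\in\{I,O\}$, we have $\sum_{j\in H,\ |j-k|>\delta\lambda}\hat v_j\,\varphi(x_j)=o(\lambda R)$, where $\hat v_j=v_j\hat q_j/q_j$.*

By (a), restricting to the window loses no set with $\ell\le2$. For $t>0$, put $F_t(H)=\lambda^{-1}\sum_{j\in H}\ln(1+e^{-tx_j})$. Expanding the product $\prod_{j\in H}(1+e^{-tx_j})$ gives

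$$\#\{S\subseteq H:\ell(S)\le a\}\le R^{\,ta+F_t(H)}. \tag{6}$$

Since $\int_0^\infty\ln(1+e^{-tx})\,dx=\pi^2/(12t)$, each set $H$ in (b) has $F_t(H)=1/(4t)+o(1)$. Optimizing $t$, we obtain for fixed $a>0$ and these sets $H$

$$\#\{S\subseteq H:\ell(S)\le a\}\le R^{\sqrt a+o(1)},\qquad \#\{S:\ell(S)\le a\}\le R^{\sqrt{2a}+o(1)}. \tag{7}$$

**Lemma 4.** *Given the coarse data, $m$ sets with linearly independent incidence vectors are all balanced with probability at most $h^{-m}$. In particular, any one set is balanced with probability at most $h^{-1}$, and any two distinct sets with probability at most $h^{-2}$.*

*Proof.* Choose $m$ blocks giving a nonsingular submatrix and fix all other sizes. At most one value of these $m$ sizes solves the equations. The sizes are conditionally independent, each uniform on at least $h$ values. Finally, the empty set is never balanced, and two distinct nonempty sets are linearly independent. ∎

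For the converse we need many balanced sets of a prescribed shape. Put $f_a(x)=1/(1+e^{x/(2\sqrt a)})$ for $a>0$, and $f_0=0$. Given $a>0$, $a'\ge0$, $\varepsilon>0$ and a bounded continuous function $\psi$, call $S=A\cup B$ *regular* if:

- $|\ell(A)-a|\le\varepsilon$ and $|\ell(B)-a'|\le\varepsilon$, with $B=\emptyset$ if $a'=0$;
- the sum $\lambda^{-1}\sum\psi(x_j)$ over the left part of $A$, and that over its right part, are each within $\varepsilon$ of $\frac{3}{2\pi^2}\int_0^\infty\psi f_a$;
- the same holds for $B$ with $f_{a'}$.

Regularity depends only on the coarse data.

**Lemma 5.** *If $\sqrt a+\sqrt{a'}>1$, then whp there are at least $R^{\sqrt a+\sqrt{a'}-1-\varepsilon}$ regular balanced flip sets.*

## 4 The Cost of European Rules

**Theorem 1.** *In the random model, $(W_{LP}-W_{IP})/\Lambda\to1/2$ and $(W_{LP}-W_E)/\Lambda\to1$ in probability.*

*Proof.* Fix a small $\varepsilon>0$. By (7), at most $R^{\sqrt{1-2\varepsilon}+o(1)}$ sets have $\ell\le1/2-\varepsilon$. By Lemma 4, whp none is balanced. Lemma 5 with $a=a'=1/4+\varepsilon$ gives a balanced set with $\ell\le1/2+4\varepsilon$. With (5), this proves the first limit.

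Now consider a selection $y\subseteq I_{k''}$ whose flip set has $\ell(S)\le1-\varepsilon$. It rejects all blocks of $I$ between $k$ and $k''$, so $|k''-k|\le6\lambda$ by Lemma 3(a). It is determined by $k''$ and $S\cap I_{k''}$. By (7) there are at most $R^{\sqrt{1-\varepsilon}+o(1)}$ such selections, and whp none is balanced.

Finally, Lemma 5 with $a=1+\varepsilon$ and $a'=0$ gives a balanced selection with $\ell\le1+2\varepsilon$. It is contained in $I$, hence supported. ∎

## 5 The Number of Cuts

We will use the following fact twice. Whp, if a superoptimal $y$ violates (3), then $\sum_{j\notin y}M_ju_j<W(u)-W(y)\le2\Lambda$. If $k'$ is in the window, Lemma 3(a) gives $M_j\ge R/3$ for every $j\in I_{k'}$. Hence

$$u_j\le6\Lambda/R=o(1)\qquad\text{for all }j\in I_{k'}\setminus y. \tag{8}$$

### 5.1 Cuts generated by candidates

A *best-bound* run tests a candidate only when no open node has a larger bound, and stops at the first supported one. All its tested candidates have welfare at least $W_E$.

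**Theorem 2.** *In the random model, for every fixed $\eta>0$, whp the following hold.*

*(i) Every run that uses only cuts (1), cuts (2), and Benders cuts of rejected candidates with welfare at least $W_E$ rejects at least $R^{\sqrt2-1-\eta}$ candidates.*

*(ii) Every best-bound run that adds (1) or (2) at each rejection rejects at most $R^{\sqrt2-1+\eta}$ candidates.*

*Proof.* Let $\varepsilon\in(0,0.003)$ be small compared with $\eta$.

(ii) The rejected candidates are distinct, and have $\ell\le1+\varepsilon$ by Theorem 1. By (7), Lemma 4 and Markov's inequality, whp at most $R^{\sqrt{2+2\varepsilon}-1+\varepsilon}$ such sets are balanced.

(i) Apply Lemma 5 with $a=a'=1/2-2\varepsilon$ and $\psi(x)=\ln(1+e^{-x})$. It gives at least $R^{\sqrt2-1-4\varepsilon}$ regular balanced sets. They have $\ell\le1-2\varepsilon$, so their selections are superoptimal by Theorem 1. We show that most of them must themselves be rejected. Since $f_a(x)\ge1/(1+e^x)$,

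$$\sigma:=\frac3{\pi^2}\int_0^\infty\psi f_a\ \ge\ \frac{3\ln^22}{2\pi^2}>0.07 .$$

*Step 1: candidates that can remove a given selection.* Let $y$ be one of these selections, with flip set $S=A\cup B$. Let $y^*$ be the candidate whose cut removes it, as in Lemma 1. Then $W(y^*)\ge W_E$.

Let $u^*$ maximize $W$ over $\{u\in\mathcal P:u\le y^*\}$. The dual objective $\sum_{j\in y^*}\max(0,Q_j(P_j-p))$ is minimized at a breakpoint $p=P_{k'}$. Put

$$z=(y^*\cap I_{k'})\setminus\{k'\},\qquad D=(y^*\cap O_{k'})\setminus\{k'\}.$$

By complementary slackness, $u^*$ agrees with $z$ outside block $k'$. In particular, it vanishes on the blocks of $I$ between $k$ and $k'$, other than $k'$. As $g(u^*)\le g(y^*)\le1+o(1)$, equation (4) and Lemma 3(a) give $|k'-k|\le6\lambda$.

Moreover $z\subseteq y$. This is clear if $y^*\subseteq y$. Otherwise $y$ violates the Benders cut of $y^*$, and it follows from (8).

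Evaluating both welfares at the price $P_{k'}$ gives $W(u^*)-W(y^*)=\sum_{j\in D}q_j|P_j-P_{k'}|$. With (4), this yields

$$\ell(z\,\triangle\, I)+\ell^{k'}(D)\le g(y^*)+x_{k'}/\lambda\le1+\varepsilon. \tag{9}$$

Both $z\,\triangle\,I$ and $D$ lie in the window, because $y^*$, $I$ and $I_{k'}$ agree outside it.

*Step 2: counting these candidates.* For any regular $S$, with selection $y$, let $\mathcal N(S)$ be the family of selections $z\cup D$ and $z\cup D\cup\{k'\}$ such that

$$|k'-k|\le6\lambda,\qquad z\subseteq y\cap I_{k'},\qquad D\subseteq O_{k'},\qquad \ell(z\,\triangle\, I)+\ell^{k'}(D)\le1+\varepsilon .$$

This family depends only on $S$ and the coarse data. By Step 1, it contains every candidate that can remove $y$.

Since $z\subseteq y\cap I_{k'}$, we have $z\,\triangle\,I=A\cup S'$ with $S'\subseteq(I\setminus A)\cup(B\cap I_{k'})$. The set $B\cap I_{k'}$ lies between $k$ and $k'$, hence on one side of $k$ only. Regularity therefore gives

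$$\ell(A)\ge\tfrac12-3\varepsilon,\qquad F_1(A)\ge\sigma-2\varepsilon,\qquad F_1(B\cap I_{k'})\le\tfrac\sigma2+\varepsilon .$$

Thus $\ell(S')+\ell^{k'}(D)\le1/2+4\varepsilon$. Count the pairs $(S',D)$ as in (6), with $t=1$. By Lemma 3(b), the set $I$ contributes $1/4+o(1)$ to the exponent, and so does $O_{k'}$ with the weights $x^{k'}_j$. There are $O(\lambda)$ choices of $k'$, so

$$\log_R|\mathcal N(S)|\le\Big(\tfrac12+4\varepsilon\Big)+\tfrac14-(\sigma-2\varepsilon)+\Big(\tfrac\sigma2+\varepsilon\Big)+\tfrac14+o(1)=1-\tfrac\sigma2+7\varepsilon+o(1).$$

*Step 3: few of them are balanced.* By (7), there are at most $R^{\sqrt2+o(1)}$ regular sets. Consider the pairs consisting of a regular balanced $S$ and a different balanced selection in $\mathcal N(S)$. By Lemma 4, their expected number given the coarse data is at most

$$R^{\sqrt2-1-\sigma/2+7\varepsilon+o(1)} .$$

Since $11\varepsilon<\sigma/2$, their number is whp $o(R^{\sqrt2-1-4\varepsilon})$. At least half of the regular balanced selections can therefore be removed by no candidate other than themselves. ∎

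### 5.2 Arbitrary Benders cuts

One could try to do better by choosing the vectors $u$ in (3) more carefully, even with full knowledge of the instance. The next theorem limits the gain.

**Theorem 3.** *In the random model, whp every run that uses cuts (1), (2) and (3), with arbitrary vectors $u\in\mathcal P$, adds at least $R^{3/8}$ cuts.*

*Proof.* Let $\varepsilon>0$ be a small constant.

*Step 1: one set per cut.* To each cut that removes a superoptimal selection as in Lemma 1, we attach a set $U\subseteq I$ with $\ell(U)\le1+\varepsilon$. Every superoptimal selection so removed will have $A\subseteq U$.

For (1) and (2), take $U=I\setminus y^*$ and use Lemma 1 and Theorem 1. For (3), take $U=\{j\in I:u_j\le6\Lambda/R\}$. Then $A\subseteq U$ by (8). Also $W(u)>W_E$, so (4) gives $(1-o(1))\,\ell(U)\le g(u)\le1+o(1)$.

*Step 2: the selections to be removed.* Apply Lemma 5 with

$$a=\tfrac{18}{25},\qquad a'=\tfrac7{25}-4\varepsilon,\qquad \psi(x)=-\ln(1-e^{-\beta x-\varepsilon}),\qquad\text{where }\beta=\frac1{2\sqrt a}.$$

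We have $\sqrt{18/25}+\sqrt{7/25}-1>0.3776$. For small $\varepsilon$, there are thus at least $R^{0.377}$ regular balanced sets. They have $\ell\le1-2\varepsilon$, so their selections are superoptimal.

Put $\tau=3\ln^22/\pi^2=0.14604\ldots$ The substitution $s=e^{-\beta x}$ gives

$$\frac3{\pi^2}\int_0^\infty\psi f_a\le\frac{3}{\pi^2\beta}\int_0^1\frac{-\ln(1-s)}{1+s}\,ds=\frac{3}{\pi^2\beta}\Big(\frac{\pi^2}{12}-\frac{\ln^22}2\Big)=\sqrt a\,\Big(\frac12-\tau\Big). \tag{10}$$

*Step 3: few regular sets have $A\subseteq U$.* Fix $U\subseteq I$ with $\ell(U)\le1+\varepsilon$. Draw a random subset of $U$ by keeping each $j$ independently with probability $1-e^{-\beta x_j-\varepsilon}$. It equals a given $A\subseteq U$ with probability

$$\exp\Big(-\sum_{j\in A}\psi(x_j)-\sum_{j\in U\setminus A}(\beta x_j+\varepsilon)\Big).$$

Suppose $A$ comes from a regular set. Then $\ell(U\setminus A)\le1-a+2\varepsilon$, and $|U|=O(\lambda)$ by Lemma 3(a). With (10), this probability is at least $R^{-\gamma-O(\varepsilon)}$, where

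$$\gamma=\sqrt a\,\Big(\frac12-\tau\Big)+\beta(1-a)=\frac1{2\sqrt a}-\tau\sqrt a<0.4654 .$$

So there are at most $R^{\gamma+O(\varepsilon)}$ possible sets $A$. By (7), there are at most $R^{\sqrt{7/25}+o(1)}$ possible sets $B$, and $\sqrt{7/25}<0.5292$. For small $\varepsilon$, at most $R^{0.995}$ regular sets have $A\subseteq U$.

*Step 4: all sets $U$ at once.* By (7), there are at most $R^2$ sets $U$. By Lemma 4, the probability that some $U$ admits $500$ linearly independent regular balanced sets with $A\subseteq U$ is at most

$$R^2\,(R^{0.995}/h)^{500}=R^{-1/2+o(1)}.$$

A subspace of dimension $499$ projects injectively onto some $499$ coordinates, so it contains at most $2^{499}$ binary vectors (an observation used by Odlyzko [14]). Whp each cut therefore removes at most $2^{499}$ of the selections of Step 2. At least $2^{-499}R^{0.377}$ cuts are needed, which exceeds $R^{3/8}$ for large $R$. ∎

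### 5.3 Inequalities comparing limit prices

These lower bounds are due to the families of cuts, as the following elementary alternative shows. Say that a buy block and a sell block *conflict* if the buyer has the lower limit price. A selection is supported exactly when it contains no conflicting pair. If $C_j$ is the set of blocks conflicting with $j$, every supported selection thus satisfies

$$\sum_{i\in C_j}y_i\le n(1-y_j). \tag{11}$$

**Theorem 4.** *Suppose a best-bound run responds to each rejection by adding (11), globally, for both blocks of a conflicting pair in the candidate. In the random model, whp it rejects at most $2\ln^2R+1$ candidates.*

*Proof.* By Theorem 1 and Lemma 3(a), the flip set of a rejected candidate lies in the window. The set $I$ contains no conflicting pair, so one block of the pair belongs to the flip set. The candidate violates (11) for that block, so this inequality is new. The window has at most $2\lambda^2+1$ blocks. ∎

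## 6 Conclusions

In the random market studied here, European rules double the integrality gap, and this leaves $R^{\sqrt2-1+o(1)}$ balanced selections above the European optimum. Up to a factor $R^{o(1)}$, the strengthened cuts of [10] must be added once per selection. Choosing among the big-M Benders cuts can lower the exponent by less than $0.04$. A larger gain requires inequalities of another kind, such as (11).

The results are asymptotic and give no numerical prediction for a particular auction. They concern one area and one period, with symmetric buyers and sellers and no continuous orders. We have not determined the exact exponent for the best choice of Benders cuts, which lies between $3/8$ and $\sqrt2-1$. Blocks spanning several periods also remain to be studied, since pairwise conflicts then no longer characterize the existence of prices.

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The sequence $Z_k$ is decreasing. Each $Z_k$ has mean $(n/2-k)\,\mathbb Eq_1$ and variance at most $4R^2n$. For fixed $K$, Chebyshev's inequality gives $\Pr(|\kappa-n/2|>K\sqrt n)=O(K^{-2})$.

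We use the following bound [13]. A sum of $m$ independent variables, each uniform on $R\ge2$ consecutive integers, takes any given value with probability at most $C/(R\sqrt m)$, where $C$ is an absolute constant.

Except with probability $e^{-\Omega(n)}=o(1/(R\sqrt n))$, at least $n/8$ blocks outside the window belong to $I_k$. Given the prices and the quantities in the window, $Z_k=-b$ therefore has probability $O(1/(R\sqrt n))$. Summing over $O(K\sqrt n)$ values of $k$ and $2R$ values of $b$,

$$\Pr E(\kappa,-Z_\kappa)\le O(K^{-2})+O(K)\max_{k,b}\Pr E(k,b).$$

Let $n\to\infty$, and then $K\to\infty$. ∎

*Proof of Lemma 3.* We may write $P_j=\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables [5]. Since $\lambda\to\infty$, the strong law of large numbers gives, whp and simultaneously for all $j$,

$$n(P_j-P_k)=j-k+o(\lambda+|j-k|).$$

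Put $c=\pi^2\ln2/3>2.28$ and $\tilde x_j^{k'}=c\,(\hat q_j/R)\,|j-k'|/\lambda$. Uniformly for $|k'-k|\le6\lambda$, and whatever the sizes,

$$x_j^{k'}=\tilde x_j^{k'}+o(1+\tilde x_j^{k'}). \tag{12}$$

(a) The statements on prices and on single blocks follow from (12), $P_k\to1/2$ and $\lambda^2=o(n)$. For the cardinality bound, use $|S|\le\sum_{j\in S}x_j+\#\{j:x_j\le1\}$. On each side of $k$, whp at least $\lambda$ blocks at distance between $2.5\lambda$ and $5\lambda$ belong to $I$, and each has $x_j\ge5$.

(b) By (12), uniform continuity and exponential decay, replacing $x$ by $\tilde x$ changes the sum by $o(\lambda)$. The terms $\mathbf 1_H(j)\,\varphi(\tilde x_j^{k'})$ are independent, and $\mathbf 1_H(j)$ is a fair coin independent of $q_j$. With $X$ uniform on $[1,2]$, the mean of the sum divided by $\lambda$ is a Riemann sum tending to

$$\frac12\,\mathbb E\int_0^\infty\varphi(cXs)\,ds=\frac{\ln2}{2c}\int_0^\infty\varphi=\frac3{2\pi^2}\int_0^\infty\varphi .$$

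The squared ranges of the terms add up to $O(\lambda)$. By Hoeffding's inequality [7], a deviation of $\lambda^{2/3}$ has probability $e^{-\Omega(\lambda^{1/3})}$. A union bound covers the $O(\lambda^2)$ pairs $(k',k'')$.

(c) Apply the same argument to the terms $\mathbf 1_H(j)(\hat v_j/R)\,\varphi(\tilde x_j)$. Their means cancel between $k+i$ and $k-i$. ∎

## B Proof of Lemma 5

The first step follows Fristedt's use of independent variables for random partitions [6]. The second is the usual collision estimate for subset sums, as in [8].

Fix $\delta>0$, small in terms of $a$, $a'$, $\psi$ and $\varepsilon$. Call the blocks with $|j-k|\le\delta\lambda$ the *reserve*. Adding or omitting reserve blocks changes each normalized sum in the definition of regularity, and each $F_t$, by $O(\delta)$. The first two steps do not reveal the quantities of the reserve.

*Step 1: a large family.* Given the coarse data outside the reserve, draw a set $S$ of non-reserve blocks. Include each $j$ independently, with probability $f_a(x_j)$ if $j\in I$ and $f_{a'}(x_j)$ if $j\in O$.

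We have $\frac3{\pi^2}\int_0^\infty xf_a(x)\,dx=a$. By Lemma 3(b), whp each normalized sum in the definition of regularity has mean within $O(\delta)$ of its target, and variance $O(1/\lambda)$. Likewise $\mathbb E|S|=O(\lambda)$. By Lemma 3(c), $\hat v(S)/(\lambda R)$ has mean $o(1)$, and its variance is $O(1/\lambda)$.

Let $\mathcal F$ be the family of outcomes for which the normalized sums are within $O(\delta)$ of their targets, $|S|=O(\lambda)$, and $|\hat v(S)|\le\delta\lambda R/5$. With suitable constants, $S\in\mathcal F$ with probability at least $1/2$.

With $\beta=1/(2\sqrt a)$, the part $A$ of a member of $\mathcal F$ is drawn with probability

$$R^{-\beta\ell(A)-F_\beta(I)+O(\delta)}=R^{-\sqrt a+O(\delta)}.$$

Similarly, $B$ is drawn with probability $R^{-\sqrt{a'}+O(\delta)}$. Hence

$$|\mathcal F|\ge R^{\sqrt a+\sqrt{a'}-O(\delta)}\ge R .$$

Finally $|v(S)-\hat v(S)|\le2h|S|=O(R)$. Thus $|v(S)|\le\delta\lambda R/4$ for all $S\in\mathcal F$, whatever the exact sizes.

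*Step 2: many popular volumes.* Reveal the exact sizes outside the reserve, and let $N(t)=\#\{S\in\mathcal F:v(S)=t\}$. Two distinct sets have the same volume with probability at most $1/h$. So

$$\mathbb E\sum_tN(t)^2\le|\mathcal F|+|\mathcal F|^2/h\le2|\mathcal F|^2/h,$$

and whp $\sum_tN(t)^2\le\lambda|\mathcal F|^2/h$.

Call $t$ *popular* if $N(t)\ge|\mathcal F|/(\lambda R)$. At most $\lambda R/2$ volumes occur, so popular volumes account for at least half of $\mathcal F$. By the Cauchy–Schwarz inequality, there are at least $h/(4\lambda)$ of them. They lie in at most $\lambda$ intervals of length $R$. One of these intervals therefore contains a set $G$ of popular volumes with

$$\theta:=|G|/R\ge1/(5\lambda^3).$$

*Step 3: reaching the volume $b$.* We find a set $T\subseteq I$ of reserve blocks with $v(T)\in b-G$. Whp the reserve has at least $\delta\lambda/3$ blocks of $I$ on each side. Without looking at sizes, set aside two disjoint groups of $m=\lfloor\delta\lambda/30\rfloor$ such blocks on each side.

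The set $b-G$ lies in an interval of length $R$ whose center $t_0$ satisfies $|t_0|\le\delta\lambda R/4+3R$. Form $T_1$ by adding the other reserve blocks of $I$ on the appropriate side, one at a time, until $|v(T_1)-t_0|\le R$. This succeeds because each step has length in $(R,2R]$ and at least $4\delta\lambda/15$ blocks are available. Now $G'=b-G-v(T_1)$ is contained in $[-3R/2,3R/2]$.

Let $Y$ count the quadruples, with one block from each group, whose volume lies in $G'$. The volume of a quadruple is distributed as $q_1+q_2-q_3-q_4$. For large $R$, it takes each integer value in $[-3R/2,3R/2]$ with probability at least $1/(50R)$. Hence $\mathbb EY\ge m^4\theta/50\to\infty$.

Disjoint quadruples are independent, and each quadruple meets at most $4m^3$ others. Given the sizes in one quadruple, any other succeeds with probability at most $\theta$, since it contains an unrevealed size. Therefore

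$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{1+4m^3\theta}{\mathbb EY}\le\frac1{\mathbb EY}+\frac{200}m\to0 .$$

Whp some quadruple succeeds, and adding it to $T_1$ gives $T$.

The volume $b-v(T)$ is popular, so $S\cup T$ is balanced for at least $|\mathcal F|/(\lambda R)$ sets $S\in\mathcal F$. For small $\delta$, these sets are regular, and their number is at least $R^{\sqrt a+\sqrt{a'}-1-\varepsilon}$. ∎
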